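# Near Neighbor Search under $m$ Circular Shifts with an $m$ Times Smaller Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searching $n$ sequences of length $m$ up to circular shift is a near neighbor problem on $N=nm$ shifted copies. Optimal data-dependent hashing indexes $N$ Euclidean points in space $N^{1+\rho_u}$ with query time $N^{\rho_q}$, where $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}$ and $c$ is the approximation ratio. We show that, on this entire curve and for worst-case data, the space can be divided by $m$ while the query time is $m+N^{\rho_q}$. The index is randomized, serves a fixed radius and a constant $c>1$, and is built in polynomial time. The bounds hold in expectation, up to a factor $N^\delta$ for any constant $\delta>0$ and $O(m\log N)$ extra words. In particular, almost linear space and query time are possible once $m\ge n^{1/(2c^2-2)}$, the square root of the length that enumerating shifts requires. The result follows from a general theorem about queries that contain $m$ disjoint near pairs. We also give a version for any LSH family with constant collision probabilities and exponent $\rho$, provided $m\le N^{1-\rho}$. Finally, we prove that data-independent bucket schemes which test one alignment per comparison cannot beat the same curve.

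## 1 Introduction

Near Neighbor Search (NNS) asks for a stored object that is close to a query. Closed contours, periodic signals and circular genomes have no distinguished starting point, so they must be compared under their best circular shift. A similar alignment problem arises in subsequence search [1, 11]. A database of $n$ sequences of length $m$ therefore stands for $N=nm$ points, and we ask how much an index has to pay for the factor $m$. In this section we suppress factors $N^\delta$, for an arbitrarily small constant $\delta$, and the $O(m\log N)$ words that hold random projections.

**Prior Work.** Locality-Sensitive Hashing (LSH) indexes $N$ points in space $N^{1+\rho}$ with query time $N^\rho$ [14]. For Euclidean distance and approximation ratio $c$, data-dependent hashing [2, 3] achieves space $N^{1+\rho_u}$ and query time $N^{\rho_q}$ whenever

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^2-1}.\tag{1}$$

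Hamming distance up to shift does not embed into $\ell_1$ with constant distortion [15], so such an embedding cannot remove the shifts. Two other ideas are relevant.

*Enumerating the Shifts.* One can index all shifts of the data, or issue all shifts of the query. More generally, one can index every $b$-th shift and issue $b$ consecutive shifts of the query. With [2], this costs space $(N/b)^{1+\rho_u}$ and time $m+b(N/b)^{\rho_q}$. These are the best worst-case bounds we know for constant $c$. For every $b$, the product of space and time exceeds $n^{1+\rho_u+\rho_q}$ by a factor of at least $m$.

*Shifts as Hash Tables.* The LCCS-LSH scheme of Lei et al. [16] lets the circular shifts of one hash string play the role of many hash tables. This saves hash evaluations. It does not lower the space exponent, since their Circular Shift Array keeps a sorted index for every shift. Their construction suggests a stronger possibility when the objects themselves are circular. Each of the $m$ shifts of a near pair is again a near pair, so one stored table might do the work of $m$ tables.

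The obstacle is that these $m$ trials are dependent. If two sequences have period $b$, their shifts give only $b$ distinct trials. If their difference is a constant vector, a linear projection makes the same error at every shift. Worst-case sequences can mix such effects at many scales.

**Our Method.** We discard the circular structure and use only the fact that the query contains $m$ disjoint near pairs. Suppose that a useful bucket typically serves $k$ of them. Then we need $k$ times more buckets than independence would predict. In return, we may discard the buckets that are not useful to $k$ data points, and we may search with a $1/k$ fraction of the query points. The factors of $k$ cancel in both space and time.

The useful buckets must also be found quickly. We arrange them as the leaves of a random tree, which we call a Symmetric Filter Tree (SFT). We prove that such a tree hits any permutation-invariant target about as well as independent samples do. Existing data-dependent trees lack this invariance, because their tests depend on earlier outcomes. We therefore rebuild the trade-off (1) so that the tests made by a query do not depend on the data. The data determine only which leaves are stored and what they contain.

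**Contributions.** All results concern randomized indexes for a fixed radius and a constant $c>1$.

- For Euclidean queries with $m$ disjoint near pairs, we obtain space $N^{1+\rho_u}/m$ and time $m+N^{\rho_q}$ for all exponents satisfying (1), apart from the cost of projecting the query points (Theorem 5.3).
- The same bounds hold for NNS under circular shifts, including the projections (Corollary 5.1). For $c=2$, almost linear space and query time are reached at $m=n^{1/6}$, whereas enumeration needs $m=n^{1/3}$. For approximate search with $R$ mismatches in a circular binary text, the space is divided by $R$ (Corollary 5.2).
- The factor $m$ can also be saved with any LSH family whose collision probabilities are constants, provided $m\le N^{1-\rho}$ (Theorem 5.2).
- Condition (1) is necessary for a class of data-independent bucket schemes (Theorem 5.4).

The results are asymptotic. The Euclidean indexing time is a polynomial whose degree depends on the constants, and we report no experiments.

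**Organization.** Section 2 defines the problems. Section 3 develops the search framework, and Section 4 builds two schemes on it. Section 5 analyses them and proves the lower bound. Sections 6 and 7 contain related work and conclusions.

## 2 Preliminaries

### 2.1 Problem Settings

Write $[m]=\{1,\dots,m\}$. For $o\in\mathbb R^m$, let $shift(o,s)=(o_{s+1},\dots,o_m,o_1,\dots,o_s)$, with $s$ taken modulo $m$.

**Definition 2.1 (Shift NNS).** Given $R>0$, $c>1$ and $n$ objects in $\mathbb R^m$, build a data structure for the following queries $q\in\mathbb R^m$. If $\|shift(o,s)-q\|\le R$ for some object $o$ and some $s$, it must identify an object $o'$ and a shift $s'$ with $\|shift(o',s')-q\|\le cR$.

**Definition 2.2 ($m$-Matched NNS).** Given $R$, $c$, an integer $m\le N$ and points $x_1,\dots,x_N$, with repetitions allowed, build a data structure for the following queries $y_1,\dots,y_m$. If some injection $\iota:[m]\to[N]$ satisfies $Dist(x_{\iota(s)},y_s)\le R$ for all $s$, it must return one pair $(i,s)$ with $Dist(x_i,y_s)\le cR$.

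**Fact 2.1.** *Shift NNS reduces to $m$-Matched NNS with $N=nm$.*

Indeed, take all shifts of all objects as data, and let $y_s=shift(q,s)$. If $shift(o,j)$ is within $R$ of $q$, then $s\mapsto(o,j+s)$ is the required injection. Shifting a returned pair back gives a valid answer.

A data structure *solves* a problem if it answers each fixed query correctly with probability at least $2/3$. We use a real RAM that can sample Gaussians and evaluate elementary functions. Hash values fit in a word. The parameters $c,\rho_u,\rho_q$ and $\delta\in(0,1/2]$ are constants. We assume that $N$ exceeds a sufficiently large constant, since otherwise a linear scan suffices.

### 2.2 Locality-Sensitive Hashing

**Definition 2.3 (LSH Family [14]).** A distribution $\mathcal H$ over functions is $(R,cR,p_1,p_2)$-sensitive if points at distance at most $R$ collide with probability at least $p_1$, and points at distance more than $cR$ collide with probability at most $p_2$. Its exponent is $\rho=\ln(1/p_1)/\ln(1/p_2)$.

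We call $\rho_u,\rho_q\ge0$ *admissible for $c$* if they satisfy (1). With $\alpha=1-1/c^2$, this condition reads

$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ge\sqrt{1-\alpha^2}.\tag{2}$$

We will use the Loomis–Whitney inequality for product probability measures.

**Fact 2.2 ([12]).** *Let $g_1,\dots,g_j$ be i.i.d. in a space $\Omega$, where $j\ge2$, and let $B\subseteq\Omega^{j-1}$. The probability that all $j$ sequences obtained by deleting one entry lie in $B$ is at most $\Pr[B]^{j/(j-1)}$.*

## 3 The SFT Search Framework

Section 3.1 defines the tree and shows that it hits one symmetric target. Section 3.2 extends this to $m$ targets that may overlap arbitrarily.

### 3.1 Definition of SFT

**Definition 3.1.** An SFT is a complete $T$-ary tree of depth $h$. Its edges carry i.i.d. *labels*, and its leaves carry i.i.d. *seeds* that are independent of the labels. The *signature* of a leaf is $(g_1,\dots,g_h;\omega)$, where $g_1,\dots,g_h$ are the labels on its path and $\omega$ is its seed. A set of signatures is *symmetric* if it is invariant under permutations of $g_1,\dots,g_h$.

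For a set $A$ of signatures, $\Pr[A]$ is the probability that a fixed leaf has its signature in $A$. The tree *hits* $A$ if some leaf does.

**Example 3.1.** Let $E$ be a set of labels of probability $T^{-h}$. In expectation, one leaf satisfies $g_1\in E$. Yet the tree hits this set with probability at most $T^{1-h}$, since the first level has only $T$ edges. The symmetric set "$g_l\in E$ for some $l$" is hit with constant probability, because the last level has $T^h$ edges. △

Symmetry rules out such bottlenecks in general. Let $\gamma_h=1/(2^hh!)$.

**Lemma 3.1.** *An SFT hits a symmetric set $A$ with probability at least $\gamma_h\min\{1,T^h\Pr[A]\}$.*

*Proof.* Define $V_h(g_1,\dots,g_h)=\Pr_\omega[(g_1,\dots,g_h;\omega)\in A]$, and for $j<h$,

$$V_j(g_1,\dots,g_j)=\min\{1,\ T\cdot\mathbb E_{g}\,V_{j+1}(g_1,\dots,g_j,g)\}.$$

Let $P_j$ be the probability that a node at depth $j$ has a leaf in $A$ below it, given the labels on its path. Then $P_h=V_h$, and

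$$P_j=1-(1-\mathbb E_gP_{j+1})^T\ge\tfrac12\min\{1,T\,\mathbb E_gP_{j+1}\}.$$

Hence $P_0\ge2^{-h}V_0$. It suffices to show that $V_0<1/h!$ implies $T^h\Pr[A]\le h!\,V_0$.

Call a label sequence of length $j\in[1,h-1]$ *saturated* if $V_j=1$ on it. Let $C_j$ be the set of saturated sequences of length $j$ with no shorter saturated prefix, and put $C_h=\emptyset$. Let $U$ be the set of sequences of length $h$ with no saturated prefix. Since $V_0<1$, expanding the recursion until the first saturated prefix gives

$$V_0=\sum_{j=1}^{h}v_j+T^h\,\mathbb E[V_h\mathbf 1_U],\qquad v_j=T^j\Pr[C_j].\tag{3}$$

Let $B_j$ be the set of sequences of length $j$ all of whose reorderings have a saturated prefix, and put $b_j=T^j\Pr[B_j]$. Then $b_1=v_1$.

Suppose that $j\ge2$ and that a sequence in $B_j$ has no reordering in $C_j$. Each of its reorderings then has a saturated prefix of length less than $j$. So deleting any one entry leaves a member of $B_{j-1}$. Fact 2.2 yields

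$$b_j\le j!\,v_j+b_{j-1}^{\,j/(j-1)}.$$

By (3), $h!\sum_jv_j<1$. Induction therefore gives $b_j\le h!(v_1+\dots+v_j)<1$ for all $j$.

Finally, every sequence outside $B_h$ has a reordering in $U$. Since $V_h$ is symmetric and at most 1,

$$T^h\Pr[A]=T^h\,\mathbb E V_h\le b_h+h!\,T^h\,\mathbb E[V_h\mathbf 1_U]\le h!\,V_0.\qquad\square$$

### 3.2 Searching for Many Targets

Let $\Lambda=1+\log_2N$, and fix a parameter $L>0$. A power of two $k\in[1,m]$ is *valid* if $kL\Lambda\ge m$. For a valid $k$, set $T_k=\lceil(kL\Lambda/m)^{1/h}\rceil$, so that

$$kL\Lambda/m\ \le\ T_k^h\ \le\ 2^hkL\Lambda/m.\tag{4}$$

A *$1/k$-sample* of a set contains each element independently with probability $1/k$.

**Theorem 3.1.** *Let $W_1,\dots,W_m$ be symmetric sets with $\sum_s\Pr[W_s]\ge m/L$. Then some valid $k$ has the following property. Draw independently a $T_k$-ary SFT and two $1/k$-samples $I,I'\subseteq[m]$. With probability at least $\gamma_h/4$, some leaf has a signature that lies in at least $k$ of the sets $W_s$, including one with $s\in I$ and one with $s\in I'$.*

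*Proof.* Let $A_k$ be the set of signatures that lie in at least $k$ of the sets. Pointwise, $\sum_s\mathbf 1_{W_s}\le\sum_kk\mathbf 1_{A_k}$, where $k$ ranges over the at most $\Lambda$ powers of two in $[1,m]$. So some $k$ has

$$\mu:=\Pr[A_k]\ge m/(kL\Lambda).$$

This $k$ is valid because $\mu\le1$, and $T_k^h\mu\ge1$ by (4).

Given $I$ and $I'$, the set $A_k\cap\bigcup_{s\in I}W_s\cap\bigcup_{s\in I'}W_s$ is symmetric. Let $\mu'\le\mu$ be its probability. By Lemma 3.1, it is hit with probability at least $\gamma_h\mu'/\mu$. Each signature in $A_k$ belongs to it with probability at least $(1-1/e)^2>1/4$ over the samples. Thus $\mathbb E\mu'\ge\mu/4$. □

In our schemes, a point *accepts* or rejects an edge according to the label of that edge alone. It *reaches* a node if it accepts every edge on the path to that node.

**Fact 3.1.** *Suppose that each of $m$ query points accepts an edge with probability at most $\theta$. In a $T_k$-ary SFT, the points of a $1/k$-sample make at most $(h+1)(m+2^h\Lambda L\theta^h)$ node visits in expectation.*

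Indeed, one point reaches at most $(T_k\theta)^j\le1+(T_k\theta)^h$ nodes at depth $j$ in expectation. Multiply by $m/k$ and apply (4). Notably, the bound does not depend on $k$.

## 4 The SFT-LSH Scheme

We give two schemes for $m$-Matched NNS. The first works with any LSH family, and the second is data-dependent and Euclidean. In both, $h$ is a constant, and the trees and samples are drawn independently $\lceil8/\gamma_h\rceil$ times.

### 4.1 Family-Independent SFT-LSH

Let $\mathcal H$ be $(R,cR,p_1,p_2)$-sensitive for constants $0<p_2<p_1<1$, and assume $m\le N^{1-\rho}$. Put $h=\lceil4/\delta\rceil$. Let $K$ be the least integer with $p_2^{-Kh}\ge2^{(h+1)/(1-\rho)}N$. Then

$$p_2^{-Kh}=\Theta(N),\qquad p_1^{-Kh}=\Theta(N^\rho),\qquad(p_1/p_2)^{Kh}\ge2^{h+1}m.\tag{5}$$

Let $\theta$ be the power of two in $(p_2^K/2,\,p_2^K]$, and put $L=2(\theta p_1^K)^{-h}$.

An edge label consists of a concatenation $G$ of $K$ independent functions from $\mathcal H$, and a random subset $\chi$ of its range. The subset contains each value with probability $\theta$, pairwise independently. A point $x$ accepts the edge if $G(x)\in\chi$. Seeds are not used.

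**Indexing Phase.** For each valid $k$, draw a $T_k$-ary SFT and a $1/k$-sample of the data. Store a reference to each sampled point at every leaf that it reaches. Keep only the paths to nonempty leaves.

**Query Phase.** For each tree, send a $1/k$-sample of the query points down the stored edges that they accept. Compare each of them with the points at the leaves it reaches. Stop at the first pair within distance $cR$.

### 4.2 Data-Dependent SFT-LSH

**Challenges.** The tree of [2] moves its origin to the center of a dense cluster whenever one appears. Its later tests depend on its earlier ones, so its success events need not be symmetric. In our scheme, DD-SFT-LSH, the clustering is instead simulated inside each leaf during indexing. The simulation sees the path only through the sum of its labels.

**Embedding.** Scale so that $R=1$, and let $(\rho_u,\rho_q)$ be admissible for $c$. By continuity, there are constants $1<c_0<c_1<c$ such that $(\rho_u,\rho_q+\delta)$ is admissible for $c_0$. In the construction and its analysis, we write $\rho_q$ for $\rho_q+\delta$ and put $\alpha=1-1/c_0^2$. Thus (2) holds.

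We first apply random Fourier features [20]. Fix $\sigma\in(c_1/c,1)$, draw $\varphi_1,\dots,\varphi_D\sim\mathcal N(0,\sigma^2\Delta^{-2}\mathrm{Id})$, and set

$$\Phi(x)=\frac{\Delta}{\sqrt D}\big(\cos\langle\varphi_l,x\rangle,\ \sin\langle\varphi_l,x\rangle\big)_{l\le D}.$$

Then $\|\Phi(x)\|=\Delta$. Moreover, $\|\Phi(x)-\Phi(y)\|^2$ is an average of $D$ independent terms in $[0,4\Delta^2]$, with mean

$$2\Delta^2\big(1-e^{-\sigma^2\|x-y\|^2/(2\Delta^2)}\big).$$

This mean increases with $\|x-y\|$. It is at most $\sigma^2<1$ at distance 1, and it exceeds $c_1^2$ at distance $c$ if $\Delta\ge1$ is a large enough constant. By Hoeffding's inequality, some $D=O(\log N)$ ensures the following for all data–query pairs, with probability at least $1-1/N$:

$$\|x-y\|\le1\Rightarrow\|\Phi(x)-\Phi(y)\|\le1,\qquad\|x-y\|>c\Rightarrow\|\Phi(x)-\Phi(y)\|>c_1.\tag{6}$$

From now on, $x_i$ and $y_s$ denote the embedded points, and we look for a pair within distance $c_1$.

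**Parameters.** Put

$$\xi_-=\frac{\alpha^2}{4\Delta},\qquad\xi_+=\frac{2\Delta}{\alpha},\qquad C=1+\frac{4(\Delta+\xi_+/\alpha)^2}{\xi_-^2},\qquad h=\Big\lceil\frac{C+3}{\delta}\Big\rceil.$$

Let $\varepsilon>0$ be sufficiently small in terms of all the preceding constants. Then put

$$\kappa=\frac{\varepsilon^4}{4\Delta^2},\qquad\eta=\frac{\delta\kappa}{2\Delta^2\xi_+^2},\qquad t_{\max}=\frac4{\eta\xi_-^2},\qquad\beta=\sqrt{\eta\ln N},\qquad\tau=e^{-\beta^2\xi_+^2}.$$

Among these parameters, only $\beta$ and $\tau$ depend on $N$.

**Clusters.** A *cluster* is a triple $(S,a,r)$, where $S\subseteq[N]$, $\|a\|\le\Delta$, $r\le\Delta$, and the vectors $u_i=x_i-a$ have norm at most $r$ for $i\in S$. Following [2, 3], we split a cluster as follows, breaking ties by index.

1. Remove $\{i\in S:\|u_i\|^2\le r^2-\kappa\}$. If this set is nonempty, it becomes a *child* with center $a$.
2. Let $S'$ be the set that remains. While some $j\in S'$ has $|\{i\in S':\langle u_i,u_j\rangle\ge\varepsilon^2/2\}|\ge\tau|S'|$, remove this set from $S'$. It becomes a child with center $a+\frac{\varepsilon^2}{2\Delta^2}u_j$.

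Every child gets radius $\sqrt{r^2-\kappa}$. This is legitimate in step 2 because

$$\Big\|u_i-\frac{\varepsilon^2}{2\Delta^2}u_j\Big\|^2\le r^2-\frac{\varepsilon^4}{2\Delta^2}+\frac{\varepsilon^4}{4\Delta^2}=r^2-\kappa,$$

and the new center is a convex combination of $a$ and $x_j$. There are at most $2+\tau^{-1}\ln N$ children. The final remainder $S^\circ$ is the *core*.

**Lemma 4.1.** *Suppose that $S^\circ\ne\emptyset$.*

*(a) For every unit vector $e$, at most a fraction $2\Delta^2\tau/\varepsilon^2$ of $S^\circ$ satisfies $\langle u_i,e\rangle\ge\varepsilon$.*

*(b) One can find in polynomial time $J=\lceil2\Delta^2/\varepsilon^2\rceil$ representatives in $S^\circ$, possibly repeated, whose vectors $u_i$ have an average of norm at most $\varepsilon$.*

*Proof.* (a) Let $E$ be the set in question, and assume it is nonempty. The average of $u_i$ over $E$ has norm at least $\varepsilon$. So for some $j\in E$, the average of $\langle u_i,u_j\rangle$ over $i\in E$ is at least $\varepsilon^2$. Each term is at most $\Delta^2$, so at least $\varepsilon^2|E|/(2\Delta^2)$ terms are at least $\varepsilon^2/2$. Since step 2 has ended, this number is less than $\tau|S^\circ|$.

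(b) Choose the representatives greedily, so that their pairwise inner products are below $\varepsilon^2/2$. Each choice excludes less than a $\tau$ fraction of $S^\circ$, and $J\tau<1$ for large $N$. The squared norm of the average is at most $\Delta^2/J+\varepsilon^2/2\le\varepsilon^2$. □

**Plans and Buckets.** For an integer $0\le t\le t_{\max}$, a *key* of length $t$ is a sequence $z=(z_1,\dots,z_t)$ of vectors in $\mathbb R^{2D}$. A *standard key* has i.i.d. standard Gaussian entries.

A *$t$-plan* is a sequence of exactly $t$ filter moves and at most $\Delta^2/\kappa$ child moves. To execute it on $z$, start from the cluster $([N],0,\Delta)$ and apply the moves in order.

- $\mathrm{child}(l)$, where $1\le l\le2+\tau^{-1}\ln N$, passes to the $l$-th child of the current cluster. It does nothing if that child does not exist.
- $\mathrm{filter}(\zeta)$, where $\zeta\in\varepsilon\mathbb Z\cap(0,\xi_+]$, keeps $a$ and $r$. If it is the $j$-th filter move, it replaces $S$ by $\{i\in S^\circ:\langle z_j-\beta a,u_i\rangle\ge\beta\zeta r\}$.

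The number of $t$-plans is $O\big((2+\tau^{-1}\ln N)^{\Delta^2/\kappa}\big)$. By the choice of $\eta$, this is at most $N^\delta$.

The *bucket* $\mathcal B(z)$ contains, for every $t$-plan, the representatives of the core of its final cluster, if that core is nonempty. Thus $|\mathcal B(z)|\le JN^\delta$.

Next we assign weights to keys. Let

$$\lambda(p,z_j)=\exp\big(\beta\langle p,z_j\rangle-\beta^2\|p\|^2/2\big),$$

which is the density of $\mathcal N(\beta p,\mathrm{Id})$ relative to $\mathcal N(0,\mathrm{Id})$. Write $\hat u=u/\|u\|$, with $\hat0=0$. For a plan $\pi$, let $a_j$ and $\zeta_j$ be the center and the parameter at its $j$-th filter move. Define

$$\ell_i(z)=\sum_{t\text{-plans }\pi}\ \prod_{j=1}^t\lambda\big(a_j+\zeta_j\,\widehat{x_i-a_j},\ z_j\big),\qquad\psi_y(z)=\prod_{j=1}^t\lambda(y,z_j).$$

For a fixed plan, $a_j$ depends only on $z_1,\dots,z_{j-1}$. Each product therefore has mean 1 under a standard key, and

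$$\mathbb E\,\ell_i(z)\le N^\delta.\tag{7}$$

**Indexing Phase.** Consider every integer $0\le t\le t_{\max}$ and every power of two $M\in[N^{-C},N^C]$. Put $L=MN^{2\delta}$, and build a $T_k$-ary SFT for every valid $k$. This gives $O(\log^2N)$ trees.

Edge labels are drawn from $\mathcal N(0,(t/h)\mathrm{Id})$. A seed is a standard key $(\omega_1,\dots,\omega_t)$, whose average we denote by $\bar\omega$. The key of a leaf is

$$z_j=Z/t+\omega_j-\bar\omega\quad(1\le j\le t),\qquad\text{where }Z=g_1+\dots+g_h.$$

The mean of i.i.d. Gaussians is independent of their deviations from that mean. Hence $z$ is a standard key, and its sum is $Z$. We keep the leaf if

$$\sum_{i=1}^N\ell_i(z)\ \ge\ kMN^{-\rho_u-\delta}.\tag{8}$$

For each kept leaf, we store its labelled path and the identifiers and embedded vectors of the points in $\mathcal B(z)$. Apart from these and $\Phi$, everything is discarded.

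**Query Phase.** In the tree for $(t,M,k)$, put $\theta=(N^{\rho_q+2\delta}/M)^{1/h}$. A point $y$ accepts an edge with label $g$ if

$$\exp\Big(\beta\langle g,y\rangle-\frac{t\beta^2\|y\|^2}{2h}\Big)\ \ge\ 1/\theta.\tag{9}$$

Send a $1/k$-sample of the query points down the stored edges that they accept. Scan the buckets that they reach, and return any pair within distance $c_1$.

## 5 Theoretical Analysis

### 5.1 Quality Guarantee

We first study one near pair under DD-SFT-LSH. The following planar calculation is the one that underlies (1) in [2].

**Lemma 5.1.** *Let $u,v\ne0$ satisfy $\langle\hat u,\hat v\rangle\ge\alpha$, and assume (2). There are a vector $w$ and a number $\xi\in[\alpha\|v\|,\|v\|/\alpha]$ such that*

$$\langle w,\hat u\rangle=\xi,\qquad\|w\|\le\xi/\alpha,\qquad\|w-\xi\hat u\|^2\le\rho_u\xi^2,\qquad\|w-v\|^2\le\rho_q\xi^2.$$

*Proof.* Choose coordinates with $\hat u=(1,0)$ and $\hat v=(\cos\vartheta,\sin\vartheta)$, where $\sin\vartheta\ge0$. Let $w_0=(1,b)$ with $b=\min\{\sqrt{\rho_u},\tan\vartheta\}$. Then $\|w_0\|\le1/\cos\vartheta\le1/\alpha$.

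The distance from $w_0$ to the line through $v$ is $\sin\vartheta-b\cos\vartheta$. This is either zero or at most $\sqrt{1-\alpha^2}-\alpha\sqrt{\rho_u}\le\sqrt{\rho_q}$. The projection of $w_0$ on that line has length $p=\cos\vartheta+b\sin\vartheta\in[\alpha,1/\alpha]$.

Take $\xi=\|v\|/p$ and $w=\xi w_0$. The projection of $w$ is then $v$, and all the claims follow. □

**Lemma 5.2.** *Let $\|y\|\le\Delta$ and $\|x_i-y\|\le1$. There are an integer $t\le t_{\max}$ and a power of two $M\in[N^{-C},N^C]$ such that, with probability at least $N^{-\delta}/M$, a standard key $z$ of length $t$ satisfies all of the following:*

*(i) $\mathcal B(z)$ contains a point within distance $c_1$ of $y$;*

*(ii) $\ell_i(z)\ge MN^{-\rho_u-\delta}$;*

*(iii) $\psi_y(z)\ge MN^{-\rho_q-\delta}$.*

*Proof.* We generate a plan together with a key that is biased in favor of the pair. We then remove the bias by a change of measure. The constants in $O(\varepsilon)$ depend only on $c_0,\Delta,\rho_u,\rho_q$.

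*The biased process.* Start from $([N],0,\Delta)$, and maintain $i\in S$. If $i$ belongs to a child, move to that child. This happens at most $\Delta^2/\kappa$ times in total, since each such move lowers $r^2$ by $\kappa$.

Otherwise $i\in S^\circ$. Put $u=x_i-a$ and $v=y-a$, so that $r^2-\kappa<\|u\|^2\le r^2$. If $\|u\|^2+\|v\|^2\le c_0^2$, *stop*. If not, then $\|u-v\|\le1$ gives

$$\langle u,v\rangle\ge\frac\alpha2\big(\|u\|^2+\|v\|^2\big)\ge\max\{\alpha\|u\|\|v\|,\ \alpha/2\}.$$

Both norms are at most $2\Delta$, so both are at least $\alpha/(4\Delta)$. Lemma 5.1 supplies $w$ and $\xi\in[\xi_-,\xi_+]$.

Let $\zeta$ be the largest multiple of $\varepsilon$ that is at most $\xi\|u\|/r-\varepsilon$. Since $\|u\|/r\ge1-\kappa/r^2$, we have $|\zeta-\xi|=O(\varepsilon)$, and in particular $\zeta\in(0,\xi_+]$. Draw the next entry of the key as

$$z_j=\beta(a+w)+\nu,\qquad\nu\sim\mathcal N(0,\mathrm{Id}),$$

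and apply $\mathrm{filter}(\zeta)$. Call this step *good* if:

- (G1) $|\langle\nu,e\rangle|\le\varepsilon\beta\|e\|$ for each $e\in\{u,\ w-v,\ w-\zeta\hat u,\ a+w\}$;
- (G2) the new set has size at most $|S|\exp(-\beta^2(\xi^2-C_1\varepsilon)/2)$.

Here $C_1$ is a sufficiently large constant that depends only on $c_0$ and $\Delta$. The process aborts at a step that is not good. After a good step, $i$ is still in the set, because

$$\langle z_j-\beta a,u\rangle\ge\beta\xi\|u\|-\varepsilon\beta r\ge\beta\zeta r.$$

*Each step is good with probability $1-o(1)$, given the past.* For (G1), this holds because $\beta\to\infty$. For (G2), consider $i'\in S^\circ$ with $\langle u_{i'},w\rangle<\varepsilon\|w\|$. It survives only if

$$\langle\nu,u_{i'}\rangle\ge\beta(\zeta r-\varepsilon\|w\|)\ge\beta r(\xi-O(\varepsilon)).$$

Since $\|u_{i'}\|\le r$, this has probability at most $\exp(-\beta^2(\xi^2-O(\varepsilon))/2)$. By Lemma 4.1(a), the other points form a fraction at most $2\Delta^2\tau/\varepsilon^2\le e^{-\beta^2\xi^2/2}$ of the core. Markov's inequality with slack $e^{\varepsilon\beta^2}$ now gives (G2).

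*The process stops.* Suppose that the first $t$ steps are good, and index their quantities by $j$. The set still contains $i$, so

$$\sum_{j\le t}\beta^2(\xi_j^2-C_1\varepsilon)/2\le\ln N.$$

We may assume $C_1\varepsilon\le\xi_-^2/2$. It follows that

$$t\beta^2\le\frac{4\ln N}{\xi_-^2},\qquad\sum_{j\le t}\frac{\beta^2\xi_j^2}2\le(1+O(\varepsilon))\ln N.\tag{10}$$

The first inequality says that $t\le t_{\max}$, which is a constant. So with probability $1-o(1)$, the process stops without aborting. It has then produced a $t$-plan whose execution on $z$ visits the same clusters.

At the stop, Lemma 4.1(b) bounds the average squared distance from $y$ to the representatives by

$$r^2+\|v\|^2+2\varepsilon\|v\|\le c_0^2+\kappa+2\varepsilon c_0\le c_1^2.$$

This gives (i).

*Removing the bias.* Let $F(z)=\prod_j\lambda(a_j+w_j,z_j)$. For every vector $p$,

$$\ln\frac{\lambda(a_j+w_j,z_j)}{\lambda(p,z_j)}=\frac{\beta^2}2\|a_j+w_j-p\|^2+\beta\langle\nu_j,\ a_j+w_j-p\rangle.$$

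Sum this over $j$, first with $p=y$ and then with $p=a_j+\zeta_j\,\widehat{x_i-a_j}$. In the second case, the product of the denominators is one of the terms of $\ell_i(z)$. Lemma 5.1, (G1) and (10) give

$$F(z)\le N^{\rho_q+O(\varepsilon)}\psi_y(z),\qquad F(z)\le N^{\rho_u+O(\varepsilon)}\ell_i(z).\tag{11}$$

We choose $\varepsilon$ so that these $O(\varepsilon)$ terms are at most $\delta$. Taking $p=0$ gives

$$|\ln F(z)|\le t\beta^2(\Delta+\xi_+/\alpha)^2\le(C-1)\ln N.$$

Every decision of the process is a function of the key entries drawn so far. Let $E_{t,M}$ be the set of keys on which it stops after exactly $t$ good steps with $M\le F(z)<2M$. The probability of this event in the biased process is $\mathbb E[F\mathbf 1_{E_{t,M}}]$, where the expectation is over a standard key.

There are $O(\log N)$ pairs $(t,M)$, so this quantity is at least $2N^{-\delta}$ for one of them. For that pair, $\Pr[E_{t,M}]\ge N^{-\delta}/M$. On $E_{t,M}$, property (i) holds, and (11) gives (ii) and (iii). □

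**Theorem 5.1.** *SFT-LSH, under the assumptions of Section 4.1, solves $m$-Matched NNS. DD-SFT-LSH solves Euclidean $m$-Matched NNS.*

*Proof.* Fix a query and its injection $\iota$. We show that one repetition succeeds with probability at least $\gamma_h/4$. All repetitions then fail with probability at most $e^{-2}$, and the embedding adds at most $1/N$.

*SFT-LSH.* A near pair jointly accepts an edge with probability at least $\theta p_1^K$. A pair at distance more than $cR$ does so with probability at most $\theta p_2^K+\theta^2\le2\theta p_2^K$.

Let $W_s$ be the set of signatures reached by both $y_s$ and $x_{\iota(s)}$, but by no $x_{\iota(s')}$ at distance more than $cR$ from $y_s$. This set is symmetric, and by (5),

$$\Pr[W_s]\ge(\theta p_1^K)^h-m(2\theta p_2^K)^h\ge1/L.$$

Apply Theorem 3.1, with $I$ the query sample and $I'=\{s:x_{\iota(s)}\text{ is sampled}\}$. The latter is a $1/k$-sample because $\iota$ is injective. With probability at least $\gamma_h/4$, some leaf lies in $W_s\cap W_{s'}$ with $s\in I$ and $s'\in I'$. This leaf stores $x_{\iota(s')}$ and is visited by $y_s$. By the definition of $W_s$, these two points are within distance $cR$.

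*DD-SFT-LSH.* Condition on an embedding that satisfies (6), so that every returned pair is a correct answer. Apply Lemma 5.2 to each pair $(x_{\iota(s)},y_s)$. Some $(t,M)$ is obtained for $\Omega(m/\log N)$ values of $s$.

For those $s$, let $W_s$ be the set of signatures whose key satisfies (i)–(iii) for this pair and whose edges are all accepted by $y_s$. For the other $s$, let $W_s=\emptyset$. These sets are symmetric, since the key depends on the labels only through $Z$.

For $y=y_s$ and the label $g_l$, the logarithm of the left side of (9) equals

$$\frac1h\ln\psi_y(z)+\beta\langle g_l-Z/h,\ y\rangle.$$

Under (iii), the first term is at least $\ln(1/\theta)+(\delta/h)\ln N$. The second terms, for $l=1,\dots,h$, are centered Gaussians of variance $O(\log N)$, and they are jointly independent of the key. So given such a key, all $h$ edges are accepted with probability at least $1/2$. Therefore

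$$\sum_s\Pr[W_s]\ge\Omega\Big(\frac m{\log N}\Big)\cdot\frac{N^{-\delta}}{2M}\ge\frac mL.$$

By Theorem 3.1, for some valid $k$ and with probability at least $\gamma_h/4$, there is a leaf in at least $k$ of the sets $W_s$, one of which has $s$ in the query sample. The corresponding indices $\iota(s)$ are distinct, so (ii) implies (8) and the leaf is kept. The sampled query point reaches it, and by (i) finds a point within distance $c_1$. □

### 5.2 Space and Time Complexities

**Theorem 5.2.** *Let $\mathcal H$ be $(R,cR,p_1,p_2)$-sensitive for constants $0<p_2<p_1<1$, and let $m\le N^{1-\rho}$. For every constant $\delta>0$, $m$-Matched NNS can be solved with the following expected costs. The index holds $O(N^{1+\rho+\delta}/m)$ words and hash functions, in addition to the data. A query uses $O((m+N^\rho)N^\delta)$ hash evaluations, distance computations and other operations.*

*Proof.* By (5), $L\theta^h=O(N^\rho)$ and $L=O(N^2)$. By (4), the expected number of references in one tree is

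$$T_k^h\theta^hN/k=O(\Lambda N^{1+\rho}/m).$$

Each reference accounts for at most $h$ stored edges, with $K=O(\log N)$ functions each.

By Fact 3.1, a query makes $O(m+\Lambda N^\rho)$ node visits in expectation. Each visit tests at most $T_k=O(N^{3\delta/4})$ edges. The expected number of comparisons between far pairs is at most

$$T_k^h\cdot\frac{mN}{k^2}\cdot(2\theta p_2^K)^h=O(\Lambda N^\rho).$$

Summing over the $O(\log N)$ trees gives the bounds. □

We can now state the main result.

**Theorem 5.3.** *Let $c>1$ and $\delta>0$ be constants, and let $(\rho_u,\rho_q)$ be admissible for $c$. For all $m\le N$, Euclidean $m$-Matched NNS in $\mathbb R^d$ can be solved with expected space*

$$O\big(N^{1+\rho_u+\delta}/m+d\log N\big).$$

*A query computes the inner products of its $m$ points with $O(\log N)$ fixed vectors, and then takes expected time*

$$O\big((m+N^{\rho_q})N^\delta\big).$$

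*The indexing time is polynomial in $N$ and $d$, and queries do not access the original data.*

*Proof.* By (7) and Markov's inequality, a leaf satisfies (8) with probability at most $N^{1+\rho_u+2\delta}/(kM)$. By (4), the expected number of kept leaves in a tree is at most

$$\frac{2^hkMN^{2\delta}\Lambda}m\cdot\frac{N^{1+\rho_u+2\delta}}{kM}=O\Big(\frac{\Lambda N^{1+\rho_u+4\delta}}m\Big).$$

A kept leaf and its path take $O(N^\delta\log N)$ words. So all trees together take $O(N^{1+\rho_u+6\delta}/m)$ words. The map $\Phi$ takes $O(d\log N)$ words.

The left side of (9) has mean 1, so an edge is accepted with probability at most $\theta$. Since $L\theta^h=N^{\rho_q+4\delta}$, Fact 3.1 gives $O(m+\Lambda N^{\rho_q+4\delta})$ expected visits per tree. The choice of $h$ ensures $T_k\le N^\delta$, so a visit to an inner node or a leaf costs $O(N^\delta\log N)$. The total is $O((m+N^{\rho_q})N^{6\delta})$.

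Each full tree has $N^{O(1)}$ leaves. The bucket and weights of a leaf are computed by executing at most $N^\delta$ plans, each in polynomial time. Finally, Section 4.2 increased $\rho_q$ by $\delta$, so we run the construction with $\delta/7$ in place of $\delta$. □

**Corollary 5.1.** *Under the assumptions of Theorem 5.3, Shift NNS on $n$ objects of length $m$ can be solved with expected space $O(N^{1+\rho_u+\delta}/m+m\log N)$ and expected query time $O((m+N^{\rho_q})N^\delta)$, where $N=nm$. In particular, if $m\ge n^{1/(2c^2-2)}$, then space $O(N^{1+\delta})$ and query time $O(mN^\delta)$ suffice.*

*Proof.* Apply Fact 2.1. The inner products of one vector with all shifts of $q$ form a circular convolution, which takes $O(m\log m)$ time. For the last claim, take $\rho_u=\rho_q=1/(2c^2-1)$. The hypothesis is then equivalent to $N^{\rho_q}\le m$. □

Table 1 compares this with enumeration.

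**Table 1: Euclidean Shift NNS for exponents satisfying (1).** Factors $N^\delta$ and the space for projections are omitted.

| Method | Space | Query time |
|---|---|---|
| [2], all shifts of the data | $N^{1+\rho_u}$ | $m+N^{\rho_q}$ |
| [2], all shifts of the query | $n^{1+\rho_u}$ | $m\,n^{\rho_q}$ |
| [2], every $b$-th shift | $(N/b)^{1+\rho_u}$ | $m+b(N/b)^{\rho_q}$ |
| DD-SFT-LSH | $N^{1+\rho_u}/m$ | $m+N^{\rho_q}$ |

When $m\le N^{\rho_q}$, the shifts multiply our product of space and time by $m^{\rho_u+\rho_q}$, compared with at least $m$ for enumeration. This is a gain whenever $\rho_u+\rho_q<1$. For $c$ near 1 and short sequences, the second row can still be preferable.

The threshold for almost linear space and time improves for every $c>1$. For the third row to have space $N$ and time $m$, it needs $(N/b)^{\rho_u}\le b$ and $b(N/b)^{\rho_q}\le m$. These imply $m\ge n^{(\rho_u+\rho_q)/(1-\rho_q)}$. With $\alpha=1-1/c^2$, Cauchy–Schwarz and (2) give $\rho_q+\alpha\rho_u\ge1-\alpha$. So this exponent is at least $(1-\alpha)/\alpha=1/(c^2-1)$, twice the exponent in Corollary 5.1.

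The same theorem applies to substring search.

**Corollary 5.2.** *Let $c>1$ and $\delta>0$ be constants, and let $(\rho_u,\rho_q)$ be admissible for $\sqrt c$. Fix integers $1\le R\le m\le N$. A circular binary text of length $N$ can be indexed in expected space $O(N^{1+\rho_u+\delta}/R+m\log N)$ with the following guarantee. If a pattern of length $m$ occurs with at most $R$ mismatches, then with probability at least $2/3$ the index returns an occurrence with at most $cR$ mismatches. The expected query time is $O((m+N^{\rho_q})N^\delta)$.*

*Proof.* Choose $c'\in(1,c)$ with $c-c'\le1/2$ such that $(\rho_u,\rho_q+\delta/2)$ is admissible for $\sqrt{c'}$. Put $b=\lfloor(c-c')R\rfloor$. The data are the $N$ circular substrings of the text of length $m-b$. The query points are the $b+1=\Theta(R)$ substrings of the pattern of that length.

An occurrence of the pattern matches these query points to distinct data points within Euclidean distance $\sqrt R$. Apply Theorem 5.3 with $b+1$ pairs, ratio $\sqrt{c'}$ and slack $\delta/2$, computing the projections by convolution. A returned pair has at most $c'R$ mismatches. Extending its alignment to the whole pattern adds at most $b$. □

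### 5.3 A Lower Bound for Bucket Schemes

We adapt the list-of-points model of [2] to shifts. A *bucket scheme* is a family of pairs of sets $A_j,B_j\subseteq\{-1,1\}^m$, chosen independently of the data. Bucket $j$ holds every shifted object that lies in $A_j$. Each shift of the query that lies in $B_j$ opens bucket $j$ and is compared with all its entries. Each opening and each comparison costs one unit of work.

Let $o_1,\dots,o_n$ be independent and uniform in $\{-1,1\}^m$. Obtain $q$ from $o_1$ by flipping each coordinate independently with probability $1/(2c^2)$. The scheme *succeeds* if it compares $shift(o_1,s)$ with $shift(q,s)$ for some $s$. When $m/\log N\to\infty$, all other pairs are farther apart by a factor $c-o(1)$ with high probability.

**Theorem 5.4.** *Suppose that, for arbitrarily large $N=nm$ with $n\ge2$, some bucket scheme succeeds with probability at least $1/2$, using at most $N^{1+\rho_u}/m$ entries and $N^{\rho_q}$ work in expectation. Then $(\rho_u,\rho_q)$ is admissible for $c$.*

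*Proof.* Let $a_j$ and $b_j$ be the densities of $A_j$ and $B_j$. Count the entries, the openings, and the comparisons with the $N-m\ge N/2$ shifts of $o_2,\dots,o_n$. This gives

$$\sum_ja_j\le\frac{N^{\rho_u}}m,\qquad\sum_jb_j\le\frac{N^{\rho_q}}m,\qquad\sum_ja_jb_j\le\frac{2N^{\rho_q-1}}m.$$

Let $\alpha=1-1/c^2$. For $x>0$, put $p=1/(1+\alpha x)$ and $p'=1/(1+\alpha/x)$, so that $p+p'-1=(1-\alpha^2)pp'>0$. Two-function hypercontractivity [18, Section 10.1] states that an $\alpha$-correlated pair of uniform strings lies in $A_j\times B_j$ with probability at most $a_j^pb_j^{p'}$. A union bound over shifts and buckets, followed by Hölder's inequality, gives

$$\frac12\le m\sum_ja_j^pb_j^{p'}\le m\Big(\sum_ja_j\Big)^{1-p'}\Big(\sum_jb_j\Big)^{1-p}\Big(\sum_ja_jb_j\Big)^{p+p'-1}\le2N^{(1-p')\rho_u+p'\rho_q-(p+p'-1)}.$$

The last exponent must be nonnegative. Dividing it by $pp'$ yields

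$$(1+\alpha x)(\rho_q+\alpha\rho_u/x)\ge1-\alpha^2.$$

The infimum of the left side over $x>0$ is $(\sqrt{\rho_q}+\alpha\sqrt{\rho_u})^2$, which proves (2). □

These exponents agree with Corollary 5.1 when $m\le N^{\rho_q}$. The model is restricted. It does not cover data-dependent buckets, including ours, or methods that retrieve an object by shift-invariant features and align it afterwards. We do not claim optimality among all data structures.

## 6 Related Work

Lei et al. [16] supplied our starting point, the use of circular shifts as hash tables. Christiani [9] studies other ways of sharing hash values between tables. Both reduce the number of hash evaluations and keep the space exponent $1+\rho$.

The curve (1), the removal of dense caps and the planar geometry in Lemma 5.1 come from Andoni and Razenshteyn [3] and Andoni et al. [2]. For $m=1$, Theorem 5.3 recovers their space and query exponents, with a worse indexing time. Trees of random filters appear in [2, 10]. Becker et al. [4] showed that efficiently decodable product codes behave like random codes on the intersection of two spherical caps. Lemma 3.1 plays a similar role for trees and arbitrary symmetric targets. Searching near a randomly perturbed query goes back to Panigrahy [19], and Christiani [8] used kernel embeddings to move filtering to a sphere.

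Using several targets to shrink a precomputed table is the principle behind the time/memory/data trade-offs of Biryukov and Shamir [6]. Spaced seeds [17] slide one hash pattern along a sequence, and are usually analysed under random mismatches. Becker and Laarhoven [5] exploit the behavior of cross-polytope hashing under shifts in heuristic sieving for ideal lattices. These are the closest precedents we know for the saving itself. Our contribution is to obtain it for worst-case inputs with arbitrarily dependent targets, and with no loss against (1).

Andoni and Indyk [1] index the substrings of a text by LSH, with a space exponent that does not improve as the pattern grows. Golan et al. [13] sketch the shift distance of two strings, and Boyle et al. [7] construct hash functions that respect shifts of random strings. The last two works compare a pair of strings and do not give an index over a database.

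## 7 Conclusion

We showed that a Euclidean query with $m$ disjoint near pairs can be answered from a $1/m$ fraction of the usual index, along the whole data-dependent trade-off and up to factors $N^\delta$. Circular shifts and overlapping substrings provide such pairs. The proof combines a hitting lemma for symmetric events in random trees with a data-dependent scheme whose query-side tests ignore the data. Two questions remain open: whether the index can be built in time close to its size plus the input size, and whether shift-invariant features can lower the worst-case exponents further.
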